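# Exact Asymptotics for $\ell_p$ Uniformity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waggoner (ITCS 2015) bounded the number of samples needed to test whether a distribution on $n$ points is uniform or $\epsilon$-far from uniform in $\ell_p$. His bounds match up to constant factors for $p\le2$ and leave a polynomial gap for $2<p<\infty$. We determine the sample complexity up to a factor $1+o(1)$, for every $p\in[1,\infty]$, every fixed failure probability, and every way in which $n\to\infty$ and $\epsilon\to0$. Apart from a countable family of boundary scalings, the formulas are explicit.

For $p>2$ there are infinitely many phases, one for each size of collision that is common under the uniform distribution. In all but finitely many of them the order of growth is the same, and only the constant tells them apart. The order conjectured by Waggoner turns out to be correct exactly when $p$ is an integer.

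## 1 Introduction

How many rolls does it take to certify a die with very many faces? We receive independent samples from a distribution $A$ on $n$ points. We must decide whether $A$ is the uniform distribution $U$ or has $\|A-U\|_p\ge\epsilon$.

The main theorem of Waggoner [12] gives the order of the answer for $1\le p\le2$, with constants depending on $p$ and the failure probability. For $2<p<\infty$ and $n\ll1/\epsilon^2$, its upper and lower bounds differ. Later work found exact constants in part of the range $p\le2$ [4, 5, 7, 8] and in part of the range $p=\infty$ [9]. To our knowledge, none was known for $2<p<\infty$. This paper replaces every uniformity testing entry of Waggoner's theorem by an asymptotic equality.

### 1.1 Motivations for Exact Constants

The first motivation is that the known constants are far apart. Take $p>2$, $n\gg1/\epsilon^2$ and failure probability $1/3$. The bounds of [12] are $1/(6\epsilon)$ and $27/\epsilon$, while the answer is $(1.678\ldots+o(1))/\epsilon$.

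The second is that the constant shows which statistics carry information. For $p=3$, an optimal tester gains from counting four-way collisions as soon as these are common under $U$. It gains again from five-way collisions, and so on without end.

### 1.2 Organization

Section 2 states the main result. Sections 3 and 4 give the testers and the limiting error probability in each regime. Section 5 discusses earlier work and what remains open. All proofs are in the appendix.

## 2 Summary and Key Themes

**Uniformity testing.** A randomized tester receives $m$ samples from $A$. It should accept if $A=U$ and reject if $\|A-U\|_p\ge\epsilon$, where $0<\epsilon<1$. Let $\mathrm{err}$ be the smallest achievable worst-case probability of a wrong answer. Let $m^*$ be the least $m$ with $\mathrm{err}\le\delta$.

Write $q=p/(p-1)$, let $\Phi$ be the standard normal distribution function, and let $f\ll g$ mean $f/g\to0$. Put $z_\delta=\Phi^{-1}(1-\delta)$, and define $G_R$ by
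$$\Pr[\mathrm{Poi}(G_R)\le R]=\frac{\delta}{1-\delta}.$$
The other constants are
$$T_\gamma(\delta)=\max_{0\le a\le2z_\delta}a^{1-\gamma}\Big(\ln\frac{\Phi(z_\delta-a)}{\delta}\Big)^{\gamma},\qquad \kappa_R=\inf_{x>0}\sum_{j=2}^R\frac{x^{j-p}}{j!},\qquad \kappa_{\rm sym}=\inf_{x>0}\frac{\cosh x-1}{x^p}.$$
For $p>2$ and $j\in\{1,2,\dots,\infty\}$, set
$$\epsilon_j=n^{-1+\max\{1/j,\ 1/(2j)+1/(2p)\}}.$$
For finite $R$, *phase $R$* is the range $\epsilon_{R+1}\ll\epsilon\ll\epsilon_R$.

**Summary Theorem 1.** *Fix $p\in[1,\infty]$ and $\delta\in(0,1/2)$, and let $n\to\infty$ and $\epsilon\to0$. In each regime of Table 1, $m^*$ is $1+o(1)$ times the listed entry.*

*The remaining scalings are the following boundaries, where $0<c<\infty$:*

- *$\epsilon\sim c\,n^{-1/q}$ with $1<p\le2$, in which case put $j=2$;*
- *$\epsilon\sim c\,\epsilon_j$ with $p>2$ and $2\le j\le\infty$, other than $p=j=\infty$.*

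*On a boundary, $m^*\sim x^*n^{1-1/j}$ with $x^*=\inf\{x:f(x)\le\delta\}\in(0,\infty)$. Here $f(x)$ is the limiting error for $m\sim xn^{1-1/j}$, given by Theorem 3.2, 4.1, 4.3 or 4.4.*

Every sequence $(n,\epsilon)$ with $n\to\infty$ and $\epsilon\to0$ has a subsequence in one row or on one boundary.

| metric | regime | $m^*\sim$ |
|---|---|---|
| $1\le p\le2$ | $\epsilon\ll n^{-1/q}$ | $2\sqrt2\,z_\delta\sqrt n/(\epsilon n^{1/q})^2$ |
| $1<p<2$ | $\epsilon\gg n^{-1/q}$ | $\sqrt{2\ln\frac{1-\delta}{\delta}}\ \epsilon^{-q/2}$ |
| $p=2$ | $\epsilon\gg n^{-1/2}$ | $G_1/\epsilon$ |
| $2<p\le\infty$ | phase $R\le p-1$ | $G_R/\epsilon$ |
| $2<p<\infty$ | phase $R=p-\gamma$, $0<\gamma<1$ | $\left(\dfrac{T_\gamma(\delta)^2\,R!^{1+\gamma}(R+1)^{2\gamma}}{n^{(R-1)(1-\gamma)}\,\epsilon^{2p}}\right)^{1/(2p-R(1-\gamma))}$ |
| $2<p<\infty$ | phase $R\ge p$ | $(4z_\delta^2/\kappa_R)^{1/p}/(n^{1/q}\epsilon^2)$ |
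| $2<p<\infty$ | $\epsilon_\infty\ll\epsilon\le\epsilon_\infty n^{o(1)}$ | $(4z_\delta^2/\kappa_\infty)^{1/p}/(n^{1/q}\epsilon^2)$ |
| $2<p<\infty$ | $\epsilon\ll\epsilon_\infty$ | $(4z_\delta^2/\kappa_{\rm sym})^{1/p}/(n^{1/q}\epsilon^2)$ |
| $p=\infty$ | $\epsilon\le n^{-1+o(1)}$ | $\dfrac{n\ln n}{(1+n\epsilon)\ln(1+n\epsilon)-n\epsilon}$ |

**Table 1.** Exact sample complexity. The first row is essentially known [4, 7, 8], as are parts of the last [9]. To our knowledge the other constants are new.

### 2.1 Common and rare collisions

We find the limit of $\mathrm{err}$ along sequences with $n,m\to\infty$, and then solve for $m$. Put
$$\lambda=\frac mn,\qquad \rho=m\epsilon,\qquad w_j=\frac{n\lambda^j}{j!}.$$
Asymptotically, $w_j$ is the expected number of $j$-way collisions under $U$. Passing to a subsequence, we assume that $\lambda\to\lambda_0\in[0,\infty]$ and that every $w_j$ converges in $[0,\infty]$. The largest *common* collision size is
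$$R=\sup\{j:w_j\to\infty\}\in\{1,2,\dots,\infty\}.$$
Then $w_j\to\infty$ for every finite $j\le R$. If $R<\infty$, write $r=R+1$ for the first *rare* size and $w=\lim w_r<\infty$. In that case $\lambda\to0$ and $w_{r+1}\to0$.

Common collision counts are asymptotically Gaussian, and the rare count is Poisson. This leads to a finite-dimensional problem.

**Limit problem.** Observe independent $Y_j\sim\mathcal N(a_j,1)$ for $2\le j\le R$ and $N\sim\mathrm{Poi}(w+b)$. Test $(a,b)=0$ against $(a,b)\in\mathcal S$. Let $\Delta(w,\mathcal S)$ be the optimal worst-case error.

### 2.2 A staircase of constants

For $p>2$, the hardest alternative depends on where $p$ lies relative to $R$ and $r$.

- If $p\ge r$, it has a few heavy coordinates, and only one when $w=0$.
- If $p\le R$, it perturbs about $\sqrt n$ coordinates, and every common collision size can help to detect it. For $p=3$ we get $\kappa_3=1/6$, $\kappa_4\approx0.455$, $\kappa_\infty\approx0.547$ and $\kappa_{\rm sym}\approx0.328$.
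- If $R<p<r$, it balances its excess of $R$-way collisions against the risk of a single $r$-way collision.

Waggoner suggested the order $\max\{1/\epsilon,\,1/(n^{1/q}\epsilon^2)\}$. Table 1 confirms this for integer $p$, and the third case refutes it for every other $p>2$. For example, $p=5/2$ and $\epsilon=n^{-3/5}$ need $\Theta(n^{5/8})$ samples, while the suggested order is $n^{3/5}$.

## 3 Uniformity Testing for $1\le p\le2$

One template serves all $p$. Define the Charlier polynomials by
$$\sum_{j\ge0}c_j(x;\lambda)\frac{u^j}{j!}=e^{-\lambda u}(1+u)^x .$$
If coordinate $i$ is sampled $X_i$ times, put
$$C_j=\sum_i\binom{X_i}{j},\qquad h_j(x)=\frac{c_j(x;\lambda)}{j!\sqrt{w_j}},\qquad Y_j=\sum_ih_j(X_i).$$
So $C_j$ counts $j$-way collisions. The statistic $Y_j$ is its standardized version, with the effect of smaller collisions removed.

**Algorithm 1 (Collision Tester).** Let $K$ be a large constant. Let $D=R$ if $R<\infty$, and otherwise let $D$ be a large even constant.

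1. Draw a Poisson number of samples with mean $m$.
2. Compute $Y=(Y_2,\dots,Y_D)$ and, if $R<\infty$, also $C_r$.
3. (Guard.) Reject if one of these statistics exceeds $K$.
4. Otherwise apply the rule for the regime, described below.

In all theorems of Sections 3 and 4, $t$ is a limit in $(0,\infty)$. The variable $V$ is uniform on $[0,1]$ and independent of everything else. In this section $\alpha=\epsilon n^{1/q}$.

**Theorem 3.1.** *Let $1\le p\le2$, $R\ge2$ and $\alpha^2\sqrt{w_2}\to t$. Then $\mathrm{err}\to\Phi(-t/2)$.*

The rule is to reject if $Y_2>t/2$. This is essentially Kipnis's theorem [7, 8]. We include a short proof to complete the table.

When ordinary collisions are rare, nonnegativity of $A$ matters. Let $v(\alpha)$ be the infimum of $\operatorname{Var}W$ over finitely supported $W\ge0$ with $\mathbb EW=1$ and $\mathbb E|W-1|^p\ge\alpha^p$.

**Theorem 3.2.** *Let $1\le p<2$, $R=1$ and $w_2v(\alpha)\to t$. Then $\mathrm{err}$ tends to the optimal error for testing $\mathrm{Poi}(w)$ against $\mathrm{Poi}(w+t)$. If $w=0$, then $t=\lim m^2\epsilon^q/2$ and the limit is $1/(1+e^t)$.*

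The rule is to threshold $C_2+V$. The case $p=2$, $R=1$ is covered by Theorem 4.4.

## 4 Uniformity Testing for $p>2$

A *profile* is a finite, compactly supported positive measure $\nu$ on $\mathbb R$. It describes an alternative in which $\sqrt n\,\nu(dy)$ coordinates have expected count $\lambda+y\sqrt\lambda$. Put
$$a_j(\nu)=\frac1{\sqrt{j!}}\int y^j\,d\nu .$$
For $s\in[0,\infty]$ and $p\le D\le\infty$, define
$$\kappa(s,D)=\inf\Big\{\sum_{j=2}^Da_j(\nu)^2:\ \nu\text{ a profile on }[-s,\infty),\ \int|y|^p\,d\nu=1\Big\}.$$
Lemma C.1 shows that $\kappa(0,D)=\kappa_D$ and $\kappa(\infty,\infty)=\kappa_{\rm sym}$.

**Theorem 4.1.** *Let $2<p<\infty$. Suppose that $R=\infty$, or that $p\le R<\infty$ and $w=0$. If $\rho^p/\sqrt{n\lambda^p}\to t$, then*
$$\mathrm{err}\to\Phi\Big(-\tfrac t2\,\kappa(\sqrt{\lambda_0},R)^{1/2}\Big).$$

The means of $Y$ under far distributions lie in a convex set. The rule projects $Y$ onto the point of that set nearest the origin.

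**Theorem 4.2.** *Let $p=R+\gamma$ with $2\le R<\infty$ and $0<\gamma<1$, and let $w=0$. If*
$$\frac{\rho^p}{R!\,r^\gamma\,w_R^{(1-\gamma)/2}}\to t,$$
*then $\mathrm{err}$ tends to the unique $\delta\in(0,1/2)$ with $T_\gamma(\delta)=t$.*

The rule is to reject if $C_r\ge1$ or $Y_R>z_\delta$. At the boundaries of the phases above, the whole limit problem is needed.

**Theorem 4.3.** *Let $2<p<r<\infty$, $w>0$ and $\rho^p/\sqrt{n\lambda^p}\to t$. Then $\mathrm{err}\to\Delta(w,\mathcal S_t)$, where*
$$\mathcal S_t=\Big\{\big(a_2(\nu),\dots,a_R(\nu),\ \sqrt w\,a_r(\nu)\big):\ \nu\text{ a profile on }[0,\infty),\ \int y^p\,d\nu\ge t\Big\}.$$

Next come heavy coordinates. For a nonnegative vector $\vartheta$ of finite length, take independent $Z_i\sim\mathrm{Poi}(\vartheta_i)$ and $N_w\sim\mathrm{Poi}(w)$. Put
$$\beta_\tau(\vartheta)=\Pr\big[\max_iZ_i\le r\ \text{ and }\ N_w+\#\{i:Z_i=r\}+V\le\tau\big].$$

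**Theorem 4.4.** *Let $R<\infty$, $r\le p\le\infty$ and $\rho\to t$. Then*
$$\mathrm{err}\to\inf_{\tau\in[0,\infty]}\max\Big\{\Pr[N_w+V>\tau],\ \sup_{\|\vartheta\|_p\ge t}\beta_\tau(\vartheta)\Big\}.$$
*If $w=0$, this equals $\beta/(1+\beta)$ with $\beta=\Pr[\mathrm{Poi}(t)\le R]$.*

The rule is to reject if some count exceeds $r$ or if $C_r+V>\tau$. In the one remaining case, it is optimal to threshold $\max_i|X_i-\lambda|$.

**Theorem 4.5.** *Let $p=R=\infty$ and $I(x)=(\lambda+x)\ln(1+x/\lambda)-x$. Suppose $I(\rho)/\ln n\to t$. Then $\mathrm{err}\to0$ if $t>1$, and $\mathrm{err}\to1/2$ if $t<1$.*

## 5 Prior and Future Work

### 5.1 Discussion of Prior Work

**Orders of growth.** The $\ell_1$ rate is due to Paninski [10], and Diakonikolas, Gouleakis, Peebles and Price [3] found its dependence on $\delta$. Waggoner [12] treated general $p$. Chhor and Carpentier [2] handled every reference distribution for $p\le2$, and Kotekal, Chhor and Gao [9] did so for $p=\infty$. Blanc, Canonne and Waingarten [1] gave a tester that is optimal up to polylogarithmic factors against each alternative and its relabelings.

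The $\ell_\infty$ upper bound in [12] needs a correction. At $\epsilon=c\ln n/n$, Table 1 gives $m^*\sim n/(c\ln\ln n)$, which is not $O(1/\epsilon)$. The proof in [12] applies a sub-Gaussian Chernoff bound to deviations larger than the mean. The correct order already follows from [9].

**Exact constants.** Huang and Meyn [5] and Gupta and Price [4] obtained sharp error exponents for $\ell_1$. Kipnis [7, 8] found the limiting risk for $p\le2$ in the Gaussian regime. In the Poisson model, [9] proves the threshold of Theorem 4.5 when $\lambda\ge1$ and $\lambda/\ln n$ tends to $0$ or $\infty$. Our proof uses the same maximum test and also truncates a second moment.

**Borrowed methods.** Reducing sharp testing to a minimum-norm problem over measures is the method of Ingster and Suslina [6] for Gaussian means. Symmetric sparse priors and the constant $\kappa_{\rm sym}$ come from that theory. Passing to a limit experiment is Le Cam's method; see [11, Chapter 15]. Charlier expansions of Poisson mixtures are standard; see [13]. The random-sign prior is from [10], and the random-support prior appears in [12].

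The main new results are Theorems 4.1–4.4, together with Theorem 3.2. They reflect two features that the Gaussian model lacks: rates cannot be negative, and collisions above a certain size do not occur.

### 5.2 Future Work

Our results are asymptotic, for fixed $p$ and $\delta$, and we give no rate of convergence. The boundary constants are characterized but not in closed form. We do not sharpen the learning half of Waggoner's theorem. Exact constants for learning, and for $\delta\to0$ when $p>2$, are natural next questions.

# Appendix

## A Preliminaries

We write "whp" for probability $1-o(1)$, $\pi_\mu$ for the $\mathrm{Poi}(\mu)$ mass function, and $F_x=\#\{i:X_i=x\}$.

Replacing $m$ by $m\pm O(m^{4/5})$ changes none of the limits in our theorems. Also, $\mathrm{Poi}(m)$ is within $m^{4/5}$ of $m$ whp. So for upper bounds we may take independent counts $X_i\sim\mathrm{Poi}(\mu_i)$, where
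$$\mu_i=mA_i=\lambda+\theta_i,\qquad \sum_i\theta_i=0,\qquad \theta_i\ge-\lambda .$$
The *null* is $\theta=0$, and $\theta$ is *far* if $\|\theta\|_p\ge\rho$. To bound a worst-case error we follow an arbitrary sequence of far vectors, and we may pass to subsequences.

For lower bounds, call a random rate vector $\mu$ *admissible* if whp $\sum_i\mu_i\ge m-m^{4/5}/2$ and $\mu/\sum_i\mu_i$ is $\epsilon$-far from $U$. Listed in random order, the observed points then whp supply $m-m^{4/5}$ independent samples from a far distribution. So it suffices to bound the error of tests that distinguish the null from every admissible prior.

### A.1 Useful Facts about the Statistics

Let $\Pi$ be a unit-rate Poisson process. Independence of increments gives
$$\mathbb E\big[e^{-su}(1+u)^{\Pi(s)}\,e^{-s'u'}(1+u')^{\Pi(s')}\big]=e^{uu'\min(s,s')}.$$
Comparing coefficients here and in the generating function yields
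$$\mathbb E\,c_j(\Pi(s);s)\,c_k(\Pi(s');s')=\mathbf 1_{j=k}\,j!\min(s,s')^j,\tag{1}$$
$$c_j(x;\lambda)=\sum_{k=0}^j\binom jk\theta^{j-k}c_k(x;\lambda+\theta),\tag{2}$$
$$\frac{\pi_{\lambda+\theta}(x)}{\pi_\lambda(x)}=\sum_{j\ge0}\frac{\theta^j\,c_j(x;\lambda)}{j!\,\lambda^j}.\tag{3}$$
Hence the $Y_j$ are orthonormal under the null. In general, for $j\ge1$,
$$\mathbb EY_j=\frac{\sum_i\theta_i^j}{j!\sqrt{w_j}},\qquad\text{and we put}\qquad \sigma_j=\frac{\|\theta\|_j^j}{j!\sqrt{w_j}}.$$
Since $\binom xj=c_j(x;0)/j!$, we also get
$$\mathbb EC_j=\frac{\|\mu\|_j^j}{j!},\qquad \operatorname{Var}C_j=O\Big(\sum_{k=1}^j\sum_i\mu_i^{2j-k}\Big).\tag{4}$$

**Lemma A.1.** *Under the null, $n\,\mathbb Eh_j(X_1)^4\to0$ for each fixed $2\le j\le R$. Consequently $(Y_2,\dots,Y_D)\Rightarrow\mathcal N(0,\mathrm{Id})$ for finite $D\le R$.*

*Proof.* Let $\lambda\le1$. The generating function gives $|c_j(x;\lambda)|=O(\lambda^{j-x})$ for $x\le j$ and $O(x^j)$ for $x>j$. So $\mathbb Ec_j^4=O(\lambda^j)$.

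Let $\lambda\ge1$. The recurrence $c_{j+1}=(x-\lambda-j)c_j-j\lambda c_{j-1}$ gives $|c_j|=O((|x-\lambda|+\sqrt\lambda)^j)$. So $\mathbb Ec_j^4=O(\lambda^{2j})$.

In both cases $n\,\mathbb Eh_j^4=O(1/w_j+1/n)$. Lyapunov's central limit theorem finishes the proof. ∎

Couple the null and the alternative by $X_i^0=\Pi_i(\lambda)$ and $X_i=\Pi_i(\mu_i)$, with independent Poisson processes $\Pi_i$. Let $Y_j^0$ be the statistic computed from $X^0$.

**Lemma A.2.** *For fixed $2\le j\le R$, uniformly in $\theta$,*
$$Y_j=Y_j^0+\mathbb EY_j+o_P(1+\sigma_j).$$

*Proof.* By (1) and (2), the variance of $c_j(X_i;\lambda)-c_j(X_i^0;\lambda)$ is
$$\sum_{k=1}^{j-1}\binom jk^2k!\,\theta_i^{2(j-k)}\mu_i^k+j!\,|\mu_i^j-\lambda^j| .$$
Expanding $\mu_i=\lambda+\theta_i$ bounds this by $O(1)$ monomials $|\theta_i|^d\lambda^l$ with $d\ge1$, $d+l\ge j$ and $d+2l\le2j$. Those with $d+2l=2j$ also have $l\ge1$ and $d+l>j$.

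Put $B=(n\lambda^j)^{1/(2j)}\to\infty$ and $L=\max(B,\|\theta\|_j)$. We have $\lambda=B^2n^{-1/j}$ and $\sum_i|\theta_i|^d\le n^{(1-d/j)_+}\|\theta\|_j^d$. Therefore
$$\sum_i|\theta_i|^d\lambda^l\le L^{d+2l}\,n^{\max(j-d-l,\,-l)/j}\le L^{2j}\big(B^{-1}+n^{-1/j}\big).$$
Dividing by $j!^2w_j=j!\,B^{2j}$ gives $\operatorname{Var}(Y_j-Y_j^0)=o((1+\sigma_j)^2)$. ∎

**Lemma A.3.** *Let $R<\infty$, and take any sequence of vectors $\theta$, sorted in decreasing order. Along a subsequence, either one of $Y_2,\dots,Y_R,C_r$ tends to $+\infty$ in probability, or $\|\theta\|_r=O(1)$ and the following holds.*

*Let $k\to\infty$ with $k\lambda\to0$. Call the coordinates $i\le k$ the head and the others the dust. Let $N'\le C_r$ be the number of dust counts that are at least $r$. Then $\max_{i>k}|\theta_i|\to0$. Along a further subsequence there are finite limits*
$$\sigma_j\to a_j\quad(2\le j\le R),\qquad \frac1{r!}\sum_{i>k}|\theta_i|^r\to b,$$
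*and $(Y,N')\Rightarrow\mathcal N(a,\mathrm{Id})\otimes\mathrm{Poi}(w')$ for some $w'\ge w+b$.*

*Under the null, $w'=w$, and whp $N'=C_r=F_r$ and no count exceeds $r$.*

*Proof.* If $R\ge2$ and $\sigma_2\to\infty$, then $Y_2\to\infty$ by Lemma A.2. If $\sigma_2$ is bounded, then $\theta_i\ge-\lambda$ gives
$$\sigma_j-\mathbb EY_j=O(\lambda^{(j-2)/2}\sigma_2)\to0\qquad(3\le j\le R).$$
So $\sigma_j\to\infty$ forces $Y_j\to\infty$. If $\|\theta\|_r\to\infty$, then $\|\mu\|_r\to\infty$. By (4), $\operatorname{Var}C_r=O(\|\mu\|_r^{2r-1})$, so $C_r\to\infty$.

We may now assume that all these quantities are bounded. Lemmas A.1 and A.2 give $Y\Rightarrow\mathcal N(a,\mathrm{Id})$ along a subsequence.

On the dust, $|\theta_i|\le\max(\lambda,O(k^{-1/r}))\to0$. So $\Pr[X_i\ge r]=(1+o(1))\mu_i^r/r!$ uniformly there. Thus $N'$ converges to a Poisson law with mean $w'=\lim\sum_{i>k}\mu_i^r/r!$, and whp no dust count exceeds $r$.

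To bound $w'$ we use
$$\mu_i^r\ge\lambda^r+r\lambda^{r-1}\theta_i+|\theta_i|^r .$$
For $\theta_i\ge0$ this follows from the binomial theorem. For $\theta_i<0$ it says $(1-x)^r-1+rx\ge x^r$ on $[0,1]$, which follows by differentiating. Sum over the dust, where $|\sum_{i>k}\theta_i|=O(k)$. Since $k\lambda\to0$, we get $w'\ge w+b$.

For independence, redraw each dust count that is at least $r$ from its law conditioned on being at most $R$. The new count vector is independent of $N'$. Only $O_P(1)$ counts change, and $h_j(x)=O(w_j^{-1/2})$ for $x\le r$. So $Y$ changes by $o_P(1)$.

Under the null, $w'=w$ and the head counts all vanish whp. This gives the last claim. ∎

The guard of Algorithm 1 adds arbitrarily little to the null error when $K$ is large. It rejects whp in the first case of Lemma A.3. **So in upper bounds with $R<\infty$ we assume the second case, with $k$ growing as slowly as needed.** The head of $\theta$ then has $\ell_1$ norm $O(k)$.

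### A.2 Useful Facts about Priors

A *product prior* has $\mu_i=\lambda+\Theta_i$. Here the $\Theta_i$ are independent copies of a variable $\Theta$, depending on $n$, with $\mathbb E\Theta=0$, $\Theta\ge-\lambda$ and $|\Theta|\le M$.

**Lemma A.4.** *Let $p<\infty$. A product prior is admissible if $M=O(\sqrt m)$, $M=o(\rho)$ and $\liminf n\,\mathbb E|\Theta|^p/\rho^p>1$.*

*Proof.* Put $L^p=n\,\mathbb E|\Theta|^p$ and $S=\sum_i\Theta_i$. The sum $\sum_i|\Theta_i|^p$ has mean $L^p$ and variance at most $M^pL^p=o(L^{2p})$. Also $\mathbb ES^2\le nM\,\mathbb E|\Theta|\le2Mm$, so $S=O_P(m^{3/4})$.

If $p<2$, then $\mathbb ES^2\le M^{2-p}L^p=o(L^2)$. If $p\ge2$, then $\mathbb ES^2\le n^{1-2/p}L^2$. Either way, the constant vector with entries $S/n$ has $\ell_p$ norm $o_P(L)$.

The normalized distribution differs from $U$ by $(\Theta_i-S/n)/(m+S)$ in coordinate $i$. Its distance from $U$ is therefore $(1+o_P(1))L/m$, which exceeds $\epsilon$ whp. ∎

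Let $\Lambda$ be the likelihood ratio of the counts under a prior to the counts under the null. For a product prior put $\bar a_j=n\,\mathbb E\Theta^j/(j!\sqrt{w_j})$.

**Lemma A.5.** *The following hold under the null.*

*(a) Suppose that for all $j\ge2$ we have $|\bar a_j|\le C^j/\sqrt{j!}$ and $\bar a_j\to a_j$, with $a_j=0$ for $j>R$. Then $\ln\Lambda\Rightarrow\mathcal N(-\|a\|_2^2/2,\ \|a\|_2^2)$.*

*(b) Suppose $R<\infty$, $M\to0$, $n\,\mathbb E|\Theta|^r=O(1)$, $n\,\mathbb E\Theta^r/r!\to b\ge0$, and $\bar a_j\to a_j$ for $2\le j\le R$. Then*
$$\Lambda=\exp\Big(\sum_{j=2}^R\big(a_jY_j-a_j^2/2\big)-b\Big)\Big(1+\frac bw\Big)^{C_r}+o_P(1),$$
*where the last factor is read as $1$ if $w=0$.*

*Proof.* (a) By (3), $\Lambda=\prod_i(1+g(X_i))$ with $g=\sum_{j\ge2}\bar a_jh_j$. Let $g_D$ be the partial sum up to a finite $D\le R$. Lemma A.1 and its fourth-moment bound give three facts:

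- $\sum_ig_D(X_i)$ is asymptotically centered normal with variance $\sum_{j\le D}a_j^2$;
- $\sum_ig_D(X_i)^2$ tends to that variance in probability;
- $\max_i|g_D(X_i)|\to0$ in probability.

Moreover $n\,\mathbb E(g-g_D)^2\to\sum_{j>D}a_j^2$, which is arbitrarily small for suitable $D$. So the three facts hold for $g$, with variance $\|a\|_2^2$. Expanding $\ln(1+g)$ to second order proves (a).

(b) The $r$th derivative of $\mu\mapsto\pi_\mu(x)$ at $0$ is $(-1)^{r-x}\binom rx$. Apply Taylor's theorem at $\lambda$ with a remainder of order $r$. Since $\lambda+M\to0$, for each $x\le r$ we get
$$\frac{\mathbb E\,\pi_{\lambda+\Theta}(x)}{\pi_\lambda(x)}=1+g_R(x)+\frac{(-1)^{r-x}\binom rx b+o(1)}{n\pi_\lambda(x)},\qquad g_R(x)\to0 .$$
Whp no count exceeds $r$. As in (a),
$$\sum_i\ln(1+g_R(X_i))=\sum_{j=2}^R(a_jY_j-a_j^2/2)+o_P(1).$$
For $x\le R$ we have $n\pi_\lambda(x)\to\infty$ and $F_x/(n\pi_\lambda(x))\to1$ in probability. So the remainders at these values add
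$$b\sum_{x=0}^R(-1)^{r-x}\binom rx+o_P(1)=-b+o_P(1)$$
to $\ln\Lambda$. If $w>0$, each count equal to $r$ contributes a factor tending to $1+b/w$. If $w=0$, whp there is no such count. ∎

**Corollary A.6.** *An admissible prior as in (a) gives $\liminf\mathrm{err}\ge\Phi(-\|a\|_2/2)$. If every point of $\mathcal S$ is a limit of pairs $(a,b)$ arising from admissible priors as in (b), then $\liminf\mathrm{err}\ge\Delta(w,\mathcal S)$.*

*Proof.* The two errors of any test sum to at least the null expectation of $\min(1,\Lambda)$. In (a) this tends to $2\Phi(-\|a\|_2/2)$.

For the second claim, let $\phi_n$ be the rejection probability of a test given the counts. Along a subsequence, $(\phi_n,Y,C_r)$ converges in law under the null to some $(\phi,Y,N)$. Put $\psi=\mathbb E[\phi\mid Y,N]$. If $w=0$, set $\psi=1$ on $N\ge1$.

Then $\psi$ is a test for the limit problem, and its null error is the limiting null error of $\phi_n$. By (b) and Fatou's lemma, its acceptance probability at $(a,b)$ is at most $\liminf\mathbb E[(1-\phi_n)\Lambda]$. The test $\psi$ does not depend on the prior, and its acceptance probability is continuous in $(a,b)$. The claim follows. ∎

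## B Uniformity Testing for $1\le p\le2$

We first record some facts about $v$ for $p<2$. Jensen's inequality gives $v(\alpha)\ge\alpha^2$. Mixing laws of mean one shows that $v$ is convex as a function of $\alpha^p$.

Let $W_J$ equal $J$ with probability $1/J$, and $0$ otherwise. These variables show that $v$ is finite for all $\alpha$ if $p>1$, and for $\alpha<2$ if $p=1$. So $v$ is continuous at every such $\alpha>0$.

For $p>1$ we have $v(\alpha)\sim\alpha^q$ as $\alpha\to\infty$. The upper bound comes from $W_J$. The lower bound comes from Hölder's inequality:
$$\mathbb E|W-1|^p\le1+\mathbb EW^p\le1+(\mathbb EW^2)^{p-1}.$$

So in Theorem 3.2 we may assume one of two cases:

1. $\alpha\to\alpha_0\in(0,\infty)$ and $w>0$. Then $\rho\asymp n^{1/2-1/q}$.
2. $\alpha\to\infty$, $w=0$ and $m^2\epsilon^q/2\to t$. Then $\rho\asymp m^{1-2/q}$.

In both cases $\rho\to\infty$ and $v((1-o(1))\alpha)\sim v(\alpha)$.

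### B.1 Upper Bounds (sufficient)

*Theorem 3.1.* A far vector has $\|\theta\|_2^2\ge n^{1-2/p}\rho^2=2w_2\alpha^2$. So $\mathbb EY_2=\sigma_2\ge t-o(1)$. By Lemmas A.1 and A.2, rejecting when $Y_2>t/2$ has both errors at most $\Phi(-t/2)+o(1)$. ∎

*Theorem 3.2.* Set the head of $\theta$ to zero, and spread its sum evenly over all coordinates. That sum is nonnegative, so the resulting vector $\theta'$ has sum zero and entries at least $-\lambda$. Also $\|\theta-\theta'\|_1=O(k)=o(\rho)$, so $\|\theta'\|_p\ge(1-o(1))\rho$.

Apply the definition of $v$ to $W=1+\theta'_i/\lambda$ with $i$ uniform. Since centering does not increase the $\ell_2$ norm,
$$\tfrac12\sum_{i>k}\theta_i^2\ge\tfrac12\|\theta'\|_2^2\ge w_2\,v((1-o(1))\alpha)\to t .$$
Thus $b\ge t$. The optimal test between $\mathrm{Poi}(w)$ and $\mathrm{Poi}(w+t)$ thresholds $N+V$. By Lemma A.3, the same threshold on $C_2+V$ does asymptotically at least as well. For $w=0$ its error is $\min_{\tau\in[0,1]}\max(1-\tau,\tau e^{-t})=1/(1+e^t)$. ∎

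### B.2 Lower Bounds (necessary)

*Theorem 3.1.* Here $\alpha\to0$. For fixed $\eta>0$, take $\Theta=\pm(1+\eta)\alpha\lambda$ with a fair sign. Then $n\,\mathbb E|\Theta|^p=(1+\eta)^p\rho^p$, $M=o(\rho)$ and $M=O(n^{-1/4}\sqrt\lambda)$. So the prior is admissible.

Lemma A.5(a) applies with $a_2=(1+\eta)^2t$ and all other $a_j=0$. Apply Corollary A.6 and let $\eta\to0$. ∎

*Theorem 3.2.* Take $\Theta=\lambda(W-1)$. In case 1, fix $W$ with $\mathbb E|W-1|^p>\alpha_0^p$ and variance close to $v(\alpha_0)$. Then $M=O(\lambda)$. In case 2, take $W=W_J$ with $J=(1+\eta)\alpha^q$. Then $M=O(m\epsilon^q)=O(1/m)$.

In both cases $M\to0$, and $n\,\mathbb E|\Theta|^p/\rho^p=\mathbb E|W-1|^p/\alpha^p$ has limit greater than $1$. So Lemmas A.4 and A.5(b) apply, with $b=\lim w_2\operatorname{Var}W$ arbitrarily close to $t$. Corollary A.6 finishes the proof. ∎

## C Uniformity Testing for $p>2$

**Lemma C.1.** *For $2<p<\infty$ and $D\ge p$, we have $\kappa(0,D)=\kappa_D$ and $\kappa(\infty,\infty)=\kappa_{\rm sym}$. For every $s\in[0,\infty]$,*
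$$\lim_{D\to\infty}\kappa(s+1/D,D)=\kappa(s,\infty).$$

*Proof.* Let $\int|y|^pd\nu=1$, and put $\ln y_0=\int|y|^p\ln|y|\,d\nu$. Jensen's inequality for the probability measure $|y|^p\nu$ gives $\int|y|^jd\nu\ge y_0^{j-p}$ for every $j\ge2$.

So on $[0,\infty)$, a single atom at $y_0$ does at least as well as $\nu$ in every term. On $\mathbb R$, two equal atoms at $\pm y_0$ do at least as well in the even terms and make the odd terms vanish. Setting $x=y_0^2$ gives both formulas.

For the limit, $\kappa(s+1/D,D)$ increases to some $\kappa'\le\kappa(s,\infty)$. Take near-minimizers $\nu_D$. Each even moment of $y^2\nu_D$, including its mass, stays bounded. So a subsequence converges weakly to a measure $\omega$ on $[-s,\infty)$, and the integrals of all continuous functions of polynomial growth converge too.

Let $\nu=y^{-2}\omega$ on $y\ne0$. Since $p>2$, we have $\int|y|^pd\nu=1$. By Fatou's lemma, $\sum_{j\ge2}a_j(\nu)^2\le\kappa'$. For odd $j$, Cauchy–Schwarz gives
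$$\frac1{j!}\Big(\int|y|^jd\nu\Big)^2\le2\,a_{j-1}(\nu)\,a_{j+1}(\nu),$$
which is summable. Restrict $\nu$ to $1/L\le|y|\le L$, renormalize, and let $L\to\infty$. Dominated convergence gives $\kappa(s,\infty)\le\kappa'$. ∎

The inequality $|y|^p\le y^2+|y|^D$ shows that $\kappa(s,D)>0$ when $s=0$ or $D$ is even, and hence also when $D=\infty$. In Theorems 4.1–4.3 with $R<\infty$, the hypotheses give $\rho\to\infty$. So the dust of a far vector has $\ell_p$ norm at least $(1-o(1))\rho$.

For Theorem 4.5, note that $I'(x)=\ln(1+x/\lambda)$ is concave, increasing and zero at $0$. Hence, for $0<c\le1$,
$$\tfrac12xI'(x)\le I(x)\le\min\Big\{xI'(x),\frac{x^2}{2\lambda}\Big\},\qquad I(cx)\ge c^2I(x).\tag{5}$$
The condition $R=\infty$ means $\lambda\ge n^{-o(1)}$. So $I(\rho)\sim t\ln n$ forces $\rho\to\infty$ and $\rho^2/\lambda\to\infty$. It also forces $\epsilon\to0$, because $m\gg\sqrt n$.

### C.1 Lower Bounds (necessary)

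Let $\nu$ be a profile on $[-\sqrt\lambda,\infty)$, possibly depending on $n$, with bounded mass and first moment. Its *sparse prior* sets $\Theta=y\sqrt\lambda$ with probability $\nu(dy)/\sqrt n$. With the remaining probability, $\Theta$ takes the one value that makes $\mathbb E\Theta=0$.

That value is $O(\sqrt{\lambda/n})=O(\lambda/\sqrt m)$, so it is eventually at least $-\lambda$. It contributes at most $\sqrt n\,(C/\sqrt n)^j/\sqrt{j!}$ to $|\bar a_j|$. Thus, for fixed $j\ge2$,
$$\bar a_j=a_j(\nu)+o(1),\qquad n\,\mathbb E|\Theta|^p\ge\sqrt{n\lambda^p}\int|y|^pd\nu .\tag{6}$$
If $R<\infty$ and $\nu$ lives on $[0,\infty)$, then both $n\,\mathbb E\Theta^r/r!$ and $n\,\mathbb E|\Theta|^r/r!$ equal $\sqrt{w_r}\,a_r(\nu)+o(1)$.

*Theorems 4.1 and 4.3.* Fix a profile $\nu$ on $[-\sqrt{\lambda_0},\infty)$ with $\int|y|^pd\nu>t$. Use the sparse prior of its image under $y\mapsto\max(y,-\sqrt\lambda)$. This map tends to the identity uniformly on the support of $\nu$. We have $M=O(\sqrt\lambda)$ and $\rho\asymp n^{1/(2p)}\sqrt\lambda$, so the prior is admissible.

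If $R=\infty$, Lemma A.5(a) applies with $a_j=a_j(\nu)$. If $R<\infty$, Lemma A.5(b) applies with the same $a_j$ and with $b=\sqrt w\,a_r(\nu)$. For $w>0$, Corollary A.6 gives the bound of Theorem 4.3. For $R=\infty$ or $w=0$, it gives
$$\liminf\mathrm{err}\ge\Phi\Big(-\tfrac12\Big(\sum_{j=2}^Ra_j(\nu)^2\Big)^{1/2}\Big).$$
Optimizing over $\nu$ gives the bound of Theorem 4.1. ∎

*Theorem 4.2.* Fix $a,b>0$ with $a^{1-\gamma}b^\gamma>t$. Let $\nu$ be a single atom at the point $y$ defined by
$$y\sqrt\lambda=\frac{rb}{a\sqrt{w_R}},$$
with mass chosen so that $a_R(\nu)=a$. Then $y\sqrt\lambda\to0$, while $y^2\asymp1/w_r\to\infty$. So the mass of $\nu$ and its moments of order below $R$ tend to $0$. Direct substitution gives
$$\sqrt{w_r}\,a_r(\nu)=b,\qquad \sqrt{n\lambda^p}\int y^pd\nu=a^{1-\gamma}b^\gamma\,R!\,r^\gamma w_R^{(1-\gamma)/2}.$$
By (6), the sparse prior is admissible and realizes the point $(0,\dots,0,a,b)$ in Lemma A.5(b).

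In the limit problem, the Neyman–Pearson test of level $\delta$ against each such point is the same: reject if $N\ge1$ or $Y_R>z_\delta$. It accepts with probability $e^{-b}\Phi(z_\delta-a)$. This is at most $\delta$ for all $a^{1-\gamma}b^\gamma\ge t$ if and only if $T_\gamma(\delta)\le t$.

The function $T_\gamma$ is continuous and decreases strictly from $\infty$ to $0$ on $(0,1/2)$. Corollary A.6 now gives the bound. ∎

*Theorem 4.4.* Fix $\vartheta$ with $\|\vartheta\|_p>t$. Add each $\vartheta_i$ to the rate of an independently and uniformly chosen coordinate. These coordinates are distinct whp, so the prior is admissible.

Let $P$ be the null law of the counts. Let $\mathsf K_x$ be the Markov kernel that adds $x$ to a uniformly chosen count. These kernels commute. Given independent $Z_i\sim\mathrm{Poi}(\vartheta_i)$, the counts have law $P\prod_i\mathsf K_{Z_i}$.

The density of $P\mathsf K_x$ with respect to $P$ is $C_x/w_x$. For $x\le R$, this tends to $1$ in $L^2$ by (4). Suppose that $\max_iZ_i\le r$ and that exactly $l$ of the $Z_i$ equal $r$. Kernels contract total variation, so the law of the counts is within $o(1)$ of $P\mathsf K_r^{\,l}$.

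Suppose $w>0$. Keeping only distinct locations with null count zero shows that $P\mathsf K_r^{\,l}$ has density at least $(F_r)_l/w_r^l$, where $(x)_l$ is the falling factorial. Given tests $\phi_n$, pass to a subsequence on which $\psi(x)=\lim\mathbb E_P[\phi_n\mid F_r=x]$ exists for all $x$. The null error tends to $\mathbb E\psi(N_w)$. The acceptance probability under $P\mathsf K_r^{\,l}$ has lower limit at least
$$\mathbb E\big[(1-\psi(N_w))(N_w)_l\big]/w^l=\mathbb E[1-\psi(N_w+l)].$$
Choose $\tau$ with $\Pr[N_w+V>\tau]=\mathbb E\psi(N_w)$. The likelihood ratio $(x)_l/w^l$ is nondecreasing in $x$. By the Neyman–Pearson lemma, the last display is at least $\Pr[N_w+l+V\le\tau]$.

If $w=0$, let $1-\tau\in[0,1]$ be the limiting null error. The same bound then holds, since it equals $\tau$ for $l=0$ and $0$ for $l\ge1$.

Averaging over $Z$, the acceptance probability under the prior is at least $\beta_\tau(\vartheta)-o(1)$. The threshold $\tau$ does not depend on $\vartheta$. Continuity in $\vartheta$ extends the bound to $\|\vartheta\|_p=t$. ∎

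*Theorem 4.5.* Let $t<1$. By (5), for small $\eta>0$ the number $x=(1+\eta)\rho$ eventually satisfies $I(x)\le(1-2\eta)\ln n$. Add $x$ to the rate of one uniformly chosen coordinate. This is admissible because $\epsilon\to0$.

Here $\Lambda=\frac1n\sum_i\ell(X_i)$ with $\ell=\pi_{\lambda+x}/\pi_\lambda$. Under $\mathrm{Poi}(\lambda+x)$, the variable $\ln\ell$ has mean $I(x)$. Its standard deviation is $\sqrt{\lambda+x}\,I'(x)$, which is $o(\ln n)$ by (5).

So $\bar\ell=\ell\,\mathbf 1[\ell\le n^{1-\eta}]$ has null mean $1-o(1)$ and null second moment at most $n^{1-\eta}$. Hence $\Lambda\ge\frac1n\sum_i\bar\ell(X_i)\to1$ in probability, and $\mathbb E\min(1,\Lambda)\to1$. A coin flip achieves error $1/2$, so $\mathrm{err}\to1/2$. ∎

### C.2 Upper Bounds (sufficient)

*Theorem 4.1.* If $R<\infty$, take $D=R$ and $s=0$. Otherwise take a large even $D$ and $s=\sqrt{\lambda_0}+1/D$. Let $\mathcal C$ be the closure of
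$$\Big\{(a_2(\nu),\dots,a_D(\nu)):\ \nu\text{ a profile on }[-s,\infty),\ \int|y|^pd\nu\ge t\Big\}.$$
This set is convex. Its point $a^*$ of least norm has $\|a^*\|_2^2=t^2\kappa(s,D)$, and $\langle a^*,a\rangle\ge\|a^*\|_2^2$ for all $a\in\mathcal C$. The rule is to reject if $\langle a^*,Y\rangle>\|a^*\|_2^2/2$.

We claim that, along a subsequence of any far sequence, either the guard rejects whp or $Y\Rightarrow\mathcal N(a,\mathrm{Id})$ with $a\in\mathcal C$.

For $R<\infty$, place mass $n^{-1/2}$ at each point $|\theta_i|/\sqrt\lambda$. This profile has $a_j(\nu)=\sigma_j$ and $\int y^pd\nu\ge t-o(1)$. The claim follows from Lemma A.3.

For $R=\infty$, note that $\mathbb EY_j=\sigma_j$ for even $j$. If $\sigma_2$ or $\sigma_D$ tends to infinity, the guard rejects whp by Lemma A.2. Otherwise all of $\sigma_2,\dots,\sigma_D$ are bounded along a subsequence. Place mass $n^{-1/2}$ at each $\theta_i/\sqrt\lambda$. This profile eventually lives on $[-s,\infty)$, and it has $a_j(\nu)=\mathbb EY_j$ and $\int|y|^pd\nu\ge t-o(1)$. Lemmas A.1 and A.2 give the claim.

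So, apart from the cost of the guard, both errors are at most $\Phi(-\|a^*\|_2/2)+o(1)$. Let $K\to\infty$. If $R=\infty$, then let $D\to\infty$ and use Lemma C.1. ∎

*Theorem 4.2.* Let $T_\gamma(\delta)=t$, and reject if $C_r\ge1$ or $Y_R>z_\delta$. The null error of this rule tends to $\delta$. Hölder's inequality on the dust gives
$$(1-o(1))\rho^p\le\Big(\sum_i|\theta_i|^R\Big)^{1-\gamma}\Big(\sum_{i>k}|\theta_i|^r\Big)^\gamma .$$
In the limit this says $a_R^{1-\gamma}b^\gamma\ge t$. By Lemma A.3, the limiting acceptance probability is at most $e^{-b}\Phi(z_\delta-a_R)$. By the definition of $T_\gamma$, this is at most $\delta$. ∎

*Theorem 4.3.* Take a test $\psi(y,N)$ for the limit problem with error at most $\Delta(w,\mathcal S_t)+\eta$. We regularize it in three steps.

First, for each $y$, replace $\psi(y,\cdot)$ by the randomized upper-tail test with the same level under $\mathrm{Poi}(w)$. Since $b\ge0$, the Neyman–Pearson lemma shows that no error increases.

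Second, choose $K$ so that the guard has null probability at most $\eta$ in the limit problem. All points of $\mathcal S_t$ have nonnegative entries. So the guard rejects with probability at least $1-\eta$ outside a bounded subset of $\mathcal S_t$.

Third, convolve $\psi$ in $y$ with a narrow Gaussian. As the width tends to zero, the result tends to $\psi$ in $L^2$ of the null law. Likelihood ratios are bounded in that space on bounded parameter sets. So for small width, the errors at the null and on the bounded subset change by at most $\eta$.

Together with the guard, the new test has error at most $\Delta(w,\mathcal S_t)+3\eta$. By continuity this also holds on the closure of $\mathcal S_t$. The test is nondecreasing in $N$ and almost everywhere continuous in $y$. Apply it to $(Y,C_r)$.

For a far sequence, place mass $n^{-1/2}$ at $|\theta_i|/\sqrt\lambda$ for each dust coordinate. This profile has $\int y^pd\nu\ge t-o(1)$ and $\sqrt{w_r}\,a_r(\nu)\to b$. It also has $a_j(\nu)\to a_j$ for $2\le j\le R$, because the head contributes $O(k/\sqrt{w_j})=o(1)$ to $\sigma_j$.

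So $(a,b)$ lies in the closure of $\mathcal S_t$. Since $C_r\ge N'$ and $w'\ge w+b$, Lemma A.3 and monotonicity in $N$ bound both limiting errors by $\Delta(w,\mathcal S_t)+3\eta$. Let $\eta\to0$. ∎

*Theorem 4.4.* Reject if $\max_iX_i>r$ or $C_r+V>\tau$. The null error of this rule tends to $\Pr[N_w+V>\tau]$.

Given a far $\theta$, put $\vartheta_i=(t/\rho)|\theta_i|$, so that $\|\vartheta\|_p\ge t$. For slowly growing $k$,
$$\sum_{i\le k}|\mu_i-\vartheta_i|=O\big(k\lambda+k|t/\rho-1|\big)\to0 .$$
So the head counts can be coupled to equal $Z_1,\dots,Z_k$ whp. Among the $Z_i$ with $i>k$, whp none exceeds $r$, and the number equal to $r$ converges to $\mathrm{Poi}(b)$. The actual dust supplies $N'\Rightarrow\mathrm{Poi}(w')$ with $w'\ge w+b$, independently of the head. So the acceptance probability is at most $\beta_\tau(\vartheta)+o(1)$, which proves the general bound.

Now let $w=0$. Put $H(x)=-\ln\Pr[\mathrm{Poi}(x)\le R]$. Then
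$$\frac{H'(x)}{x^R}=\frac1{R!\sum_{j\le R}x^j/j!}$$
is decreasing, so $H(x)/x^r$ is decreasing. For any $\vartheta$ with $\|\vartheta\|_p\ge t$, put $L=\|\vartheta\|_r\ge t$. Then
$$\sum_iH(\vartheta_i)\ge\frac{H(L)}{L^r}\sum_i\vartheta_i^r=H(L)\ge H(t),\tag{7}$$
with equality for the one-entry vector $\vartheta=(t)$. Hence $\sup_\vartheta\beta_\tau(\vartheta)=\tau\beta$ for $\tau\le1$, and larger $\tau$ does not help. Finally, $\min_{\tau\in[0,1]}\max(1-\tau,\tau\beta)=\beta/(1+\beta)$. ∎

*Theorem 4.5.* Let $t>1$, and choose $\eta\in(0,1)$ with $(1-\eta)^2t>1$. Reject if $\max_i|X_i-\lambda|\ge(1-\eta)\rho$. The Poisson Chernoff bound $\Pr[|X_i-\lambda|\ge x]\le2e^{-I(x)}$ and (5) bound the null error by
$$2n\exp\big(-(1-\eta)^2I(\rho)\big)\to0 .$$
A coordinate with $|\theta_i|\ge\rho$ has standard deviation at most $\sqrt{\lambda+|\theta_i|}=o(|\theta_i|)$. By Chebyshev's inequality, it causes rejection whp. ∎

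## D Proof of Summary Theorem 1

**The table.** Let $m_0$ be the entry in a row, and take $m\sim cm_0$ for a fixed $c>0$. We first identify the regime of this $m$.

- In the first row, $w_2\to\infty$. In the next two, $R=1$ and $w=0$.
- In a row for phase $R$, the entry is a constant times a power of $n$ times a negative power of $\epsilon$. It has order $n^{1-1/j}$ at $\epsilon=\epsilon_j$, for both $j=R$ and $j=R+1$. So inside the phase, $w_R\to\infty$ and $w_{R+1}\to0$.
- In the seventh and eighth rows, $\lambda\asymp(\epsilon_\infty/\epsilon)^2$. So $R=\infty$, with $\lambda_0=0$ and $\lambda_0=\infty$ respectively.
- In the last row, $\lambda\ge n^{-o(1)}$, so $R=\infty$.

In each row the parameter $t$ of the relevant theorem is proportional to a positive power of $c$. At $c=1$ it takes the value at which the limiting error crosses $\delta$. So the limiting error is above $\delta$ for $c<1$ and below $\delta$ for $c>1$. Since $\mathrm{err}$ is nonincreasing in $m$, we get $m^*\sim m_0$.

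**The boundaries.** Let $m\sim xn^{1-1/j}$. If $j<\infty$, then $r=j$ and $w=x^j/j!$. If $j=\infty$, then $\lambda_0=x$. In each case $0<t<\infty$, so our theorems give a limit $f(x)$, which is nonincreasing in $x$.

Multiply or divide $\epsilon$ by a factor that tends to infinity arbitrarily slowly, and apply the table. Monotonicity in $\epsilon$ gives $m^*=\Theta(n^{1-1/j})$. It now suffices to show that $f(x+x')<f(x)$ whenever $x'>0$ and $\delta_0:=f(x)>0$.

Compute the statistics of Algorithm 1 on a fresh batch of about $x'n^{1-1/j}$ samples. There is a constant $c>0$ such that every far sequence has a subsequence on which one of the following holds:

- one of the statistics tends to infinity;
- some $Y_i$ is asymptotically $\mathcal N(a_i,1)$ with $a_i\ge c$;
- $C_r$ asymptotically dominates $N_w$ plus an independent Bernoulli$(c)$ variable.

Indeed, for Theorem 3.2 we showed $b\ge t$. For Theorems 4.1 and 4.3, apply $|y|^p\le y^2+y^D$ or $y^p\le y^2+y^r$ to the profiles built in Section C.2. For Theorem 4.4, use the coupling there together with (7).

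Let $E$ be the event that one of $Y_2,\dots,Y_D$, or $C_r+V$ if $R<\infty$, exceeds the upper $u$-quantile of its limiting null law. Under the null, $\Pr[E]\le Du+o(1)$. Under far distributions, $\Pr[E]\ge g(u)-o(1)$ for a function $g$ with $g(u)/u\to\infty$ as $u\to0$. This holds because the likelihood ratios of $\mathcal N(c,1)$ to $\mathcal N(0,1)$, and of $N_w+1$ to $N_w$, tend to infinity in the upper tail.

Build a tester as follows. With probability $\xi=\delta_0g(u)/2$, accept outright. Otherwise run an optimal tester on $xn^{1-1/j}$ samples, and reject if it rejects or if $E$ occurs on the fresh batch. The two limiting errors are at most
$$(1-\xi)\delta_0+Du\qquad\text{and}\qquad \xi+\delta_0(1-g(u)).$$
Both are below $\delta_0$ for small $u$, so $f(x+x')<f(x)$.

Therefore $0<x^*<\infty$, with $f>\delta$ to the left of $x^*$ and $f<\delta$ to the right. This gives $m^*\sim x^*n^{1-1/j}$. ∎
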